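\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{thom}{\textbf{Theorem}}
\newtheorem{lema}{\textbf{Lemma}}
\newtheorem{coro}{\textbf{Corollary}}
\newtheorem{pbm}{\textbf{Problem}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bk}{\mathbf{k}}\newcommand{\bn}{\mathbf{n}}
\newcommand{\be}{\mathbf{e}}\newcommand{\ba}{\mathbf{a}}\newcommand{\bo}{\mathbf{o}}
\newcommand{\bnu}{\boldsymbol{\nu}}\newcommand{\goal}{\Omega_{\rm goal}}

\title{\LARGE\bf When Delayed Information Leaves the Barrier Unchanged in Reach-Avoid Differential Games with Convex Goals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies reach-avoid differential games in $\mathbb{R}^n$ in which the pursuers know the initial configuration but afterwards see the evader late. Each observation arrives after a latency $\tau$ plus the travel time of a signal of speed $c$. The evader has unit speed, a pursuer has speed $\alpha\in[1,c)$ and capture radius $\ell\ge\tau$, and the goal is open and convex. We prove that if every pursuer satisfies $1/\alpha+1/c\le1$ and $\tau\le\ell(\alpha-(\alpha+1)/c)$, then the team wins from exactly the same configurations as without delay. The pursuers may be heterogeneous and of any number. The two inequalities are sharp, already for one pursuer guarding a half-space. Equal-speed players violate the first one at every finite $c$. For such players, with point capture, no latency, a half-space goal and pursuers not all in one vertical hyperplane, we determine exactly which configurations are won for all sufficiently large $c$. For three pursuers in three-dimensional space, these are the whole winning subspace and barrier of Yan, Shi and Zhong, except for three arcs and three rays.
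\end{abstract}

\section{INTRODUCTION}

In a reach-avoid differential game, an evader tries to enter a goal set that a team of pursuers protects. The central object is the barrier, which separates the initial configurations won by the two teams \cite{Isaacs}. It can be computed from a Hamilton-Jacobi-Isaacs equation \cite{Mitchell}, but in practice only for very few players.

For simple motions, the geometric method replaces this equation by a static test: the pursuers win if no point of the goal can be reached first by the evader. The test is justified by parallel pursuit, due to Petrosjan \cite{Petrosjan} and applied to equal-speed teams by Pshenichnyi \cite{Psh}. Yan, Shi and Zhong \cite{YSZ} used the test for equal-speed pursuers guarding a plane in $\mathbb{R}^3$, and found that the barrier is a net of spherical pieces. Heterogeneous teams and task assignment were treated in \cite{Matching}, and a game of degree in \cite{Garcia}. The test is proved in \cite{Helly} for all capture radii and all speed ratios not less than one.

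The information structure in \cite{YSZ,Helly} gives each pursuer the present position and the present control of the evader. Real observations are late, and a pursuer on the barrier has no time to spare. It is therefore natural to expect that any delay moves the barrier.

Several works weaken the information. With present positions alone, a faster pursuer confines the evader to any neighborhood of the Apollonius disc \cite{Dorothy}. The closest result to ours is due to Ivanov and Koshkin \cite{IK}. For convex targets and positive capture radii, they show that the value is unchanged if the pursuers observe and turn only at intervals shorter than the least ratio $\ell/\alpha$ of a capture radius to its pursuer's speed. Their observations are up to date when taken. Games with delayed observations go back to Chernous'ko \cite{Chern}, and reach-avoid games with a constant delay on the defenders' side are studied in \cite{Delay}. A pursuit curve under a finite signal speed is computed in \cite{Pirates}.

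Here the delay is a constant latency plus a propagation time proportional to the distance, so observations need never be up to date. We show that the expectation above is false in an explicit range of parameters.

The contributions are threefold. First, for convex goals and latencies not exceeding the capture radii, two inequalities guarantee that delay does not change the winning set at all (Theorem~\ref{main}). For pure latency they always hold, whatever the pursuer's speed $\alpha\ge1$. For pure propagation they reduce to $1/\alpha+1/c\le1$, and the capture radius may be zero. Second, the inequalities cannot be weakened (Theorem~\ref{sharp}). Third, the equal-speed game of \cite{YSZ} lies outside this range, and we decide which of its winning configurations survive a large finite signal speed, when the pursuers are not all in one vertical hyperplane (Theorem~\ref{equal}).

Section~\ref{sec2} describes the game, and Section~\ref{sec3} develops the geometry of old observations. The theorems are proved in Section~\ref{sec4}, and Section~\ref{sec5} lists what remains open.

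\section{Problem Description}\label{sec2}
\subsection{Reach-Avoid Games with Delayed Information}

An evader $E$ and pursuers $P_1,\dots,P_N$ move in $\mathbb{R}^n$, $n\ge2$, according to
\begin{equation*}
\begin{aligned}
\|\dot\bx_E(t)\|&\le1,&\bx_E(0)&=\bx_E^0,\\
\|\dot\bx_{P_i}(t)\|&\le\alpha_i,&\bx_{P_i}(0)&=\bx_{P_i}^0.
\end{aligned}
\end{equation*}
Paths are Lipschitz and the norm is Euclidean. Pursuer $P_i$ has a capture radius $\ell_i$, a latency $\tau_i$ and a signal speed $c_i$. We write $\gamma_i=1/c_i$ and assume throughout that
\begin{equation}\label{standing}
1\le\alpha_i<c_i\le\infty,\quad 0\le\tau_i\le\ell_i<\|\bx_{P_i}^0-\bx_E^0\|.
\end{equation}
Thus the evader travels at most one capture radius during the latency.

The evader is captured when $\|\bx_{P_i}(t)-\bx_E(t)\|\le\ell_i$ for some $i$. The goal $\goal$ is open and convex. The evader wins a play if $\bx_E(t)\in\goal$ for some $t$ and no capture occurs during $[0,t]$. All other plays, including endless ones, are won by the pursuers.

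The position $\bx_E(s)$ becomes known to $P_i$ at the \emph{reception time} $t=t_i(s)$ defined by
\begin{equation}\label{reception}
t=s+\tau_i+\gamma_i\|\bx_{P_i}(t)-\bx_E(s)\|.
\end{equation}
Since $\gamma_i\alpha_i<1$, this time is unique, and it is continuous and strictly increasing in $s$. The initial configuration is known to everyone at time zero, as in \cite{YSZ}. A \emph{strategy} assigns pursuer paths to every evader path, subject to one rule: if two evader paths agree on $[0,s]$, then the two paths assigned to $P_i$ agree on $[0,t_i(s)]$. In particular, the motion of $P_i$ up to time $t_i(0)$ does not depend on the evader's path. The choice $\tau_i=\gamma_i=0$ gives the usual non-anticipative strategies and is called the \emph{delay-free game}.

\subsection{Problems}

The pursuers \emph{win} from a configuration if they have a strategy that wins against every evader path, and they \emph{lose} otherwise. Let $\mathcal{W}_P$ be the set of configurations from which they win. Its boundary is the barrier. Let $\mathcal{W}_P^0$ be the same set for the delay-free game. Clearly $\mathcal{W}_P\subseteq\mathcal{W}_P^0$.

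\begin{pbm}[Game of kind with delay]
For which parameters is $\mathcal{W}_P=\mathcal{W}_P^0$? For equal-speed players with point capture, which configurations of $\mathcal{W}_P^0$ can be won at a finite signal speed?
\end{pbm}

\section{Preliminaries}\label{sec3}

Fix a unit vector $\bk$, called upward, and let $h(\bz)=\bk\cdot\bz$ be the height of $\bz$. We write $a_+=\max\{a,0\}$ and drop the index $i$ when only one pursuer is involved.

\subsection{Evasion Space and Reduction to Half-Spaces}

The delay-free evasion space is $\mathscr{E}=\bigcap_i\mathscr{E}^i$, where
\begin{equation*}
\mathscr{E}^i=\big\{\bz\mid\|\bz-\bx_{P_i}^0\|>\ell_i+\alpha_i\|\bz-\bx_E^0\|\big\}.
\end{equation*}
The set $\mathscr{E}^i$ is open and contains $\bx_E^0$. It is convex, being the intersection of the balls or half-spaces $\{\bz\mid\|\bz-\by\|>\alpha_i\|\bz-\bx_E^0\|\}$ over $\|\by-\bx_{P_i}^0\|\le\ell_i$. The next lemma is standard.

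\begin{lema}[Reduction]\label{reduce}\rm
If $\mathscr{E}$ meets $\goal$, the pursuers lose. Otherwise there are sets $\mathcal{H}_i\supseteq\mathscr{E}^i$, each an open half-space or $\mathbb{R}^n$, such that $\goal\cap\bigcap_i\mathcal{H}_i=\emptyset$.
\end{lema}
\begin{proof}
Let $E$ run straight to $\bz\in\mathscr{E}\cap\goal$, arriving at time $T=\|\bz-\bx_E^0\|$. Capture by $P_i$ at a time $t\le T$ would give $\|\bz-\bx_{P_i}^0\|\le\alpha_it+\ell_i+T-t\le\ell_i+\alpha_iT$, which is false.

For the second claim, $\mathscr{E}^1$ is disjoint from the convex set $\goal\cap\bigcap_{i>1}\mathscr{E}^i$. Take $\mathcal{H}_1=\mathbb{R}^n$ if this set is empty, and obtain $\mathcal{H}_1$ by separation otherwise. Replace $\mathscr{E}^1$ by $\mathcal{H}_1$ and repeat for $i=2,\dots,N$.
\end{proof}

A pursuer \emph{holds} a set $\mathcal{H}$ if it has a strategy under which $E$ stays in $\mathcal{H}$ as long as it has not been captured.

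\subsection{Evasion Space of an Old Observation}

Suppose that the pursuer is at $\bp$ and knows that the evader was at $\bx$ a time $\sigma\ge0$ ago. Define the open set
\begin{equation*}
\mathscr{Z}(\bx,\bp,\sigma)=\big\{\by\mid\|\by-\bp\|>\ell+\alpha(\|\by-\bx\|-\sigma)_+\big\}.
\end{equation*}
For $\sigma=0$ this is the delay-free evasion space. The triangle inequality gives three facts.
\begin{itemize}
\item[(Z1)] If $E$ is not yet captured, its present position lies in $\mathscr{Z}(\bx,\bp,\sigma)$.
\item[(Z2)] If $\|\bx'-\bx\|\le\sigma-\sigma'$, then $\mathscr{Z}(\bx',\bp,\sigma')\subseteq\mathscr{Z}(\bx,\bp,\sigma)$. Thus a newer observation can only shrink the set.
\item[(Z3)] If $\|\bp-\bx\|+\sigma\le\ell$, the set is empty.
\end{itemize}

For $\bz\notin\{\bx,\bp\}$ put
\begin{equation*}
r=\|\bz-\bx\|,\ \ d=\|\bz-\bp\|,\ \ \bu=\frac{\bz-\bx}{r},\ \ \bv=\frac{\bz-\bp}{d}.
\end{equation*}
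Call $\bz$ a \emph{critical point} of $(\bx,\bp,\sigma)$ if
\begin{equation}\label{tie}
r\ge\sigma,\qquad d=\ell+\alpha(r-\sigma),
\end{equation}
and there are $\mu>0$ and $\beta\in(0,\alpha]$, with $\beta=\alpha$ if $r>\sigma$, such that
\begin{equation}\label{crit}
\bv-\beta\bu=\mu\bk,\qquad r\le\beta d.
\end{equation}
The pursuer can run toward such a point for a definite time without any new information. The following lemma plays the role that \cite[Lemma 4.1]{IK} plays for up-to-date observations.

\begin{lema}[Blind run]\label{blind}\rm
Let $\bz$ be a critical point of $(\bx,\bp,\sigma)$ and let $\theta=(d-r/\beta)/\alpha$. Then, for $0\le t\le\theta$,
\begin{equation*}
\mathscr{Z}(\bx,\bp+\alpha t\bv,\sigma+t)\subseteq\{\by\mid h(\by)>h(\bz)\}.
\end{equation*}
The end point $\bp+\alpha\theta\bv$ lies vertically below $\bx$.
\end{lema}
\begin{proof}
Put $d'=d-\alpha t$ and $\bp'=\bp+\alpha t\bv=\bz-d'\bv$, so that $\beta d'\ge r$. Take $\by=\bz+\bw$ with $h(\bw)\le0$ and let $\delta=\|\by-\bx\|-r$. Then $\delta\ge-r$, $|\delta|\le\|\bw\|$ and
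\begin{equation*}
2r\,\bu\cdot\bw=2r\delta+\delta^2-\|\bw\|^2.
\end{equation*}
By (\ref{crit}), $\bv\cdot\bw\le\beta\,\bu\cdot\bw$. With $Q(\delta)=d'^2+2\beta d'\delta+\delta^2$, it follows that
\begin{equation*}
\begin{aligned}
\|\by-\bp'\|^2&\le d'^2+2\beta d'\,\bu\cdot\bw+\|\bw\|^2\\
&=Q(\delta)-\Big(\frac{\beta d'}{r}-1\Big)(\|\bw\|^2-\delta^2)\le Q(\delta).
\end{aligned}
\end{equation*}
Let $\delta_1=\max\{\delta,\sigma+t-r\}$. The function $Q$ increases on $[-r,\infty)$. Also $\beta\delta_1\le\alpha\delta_1$, because either $\beta=\alpha$, or $r=\sigma$ and $\delta_1\ge0$. Hence $Q(\delta)\le Q(\delta_1)\le(d'+\alpha\delta_1)^2$. By (\ref{tie}),
\begin{equation*}
d'+\alpha\delta_1=\ell+\alpha(\|\by-\bx\|-\sigma-t)_+\ge0,
\end{equation*}
so $\by\notin\mathscr{Z}(\bx,\bp',\sigma+t)$. The end point is $\bz-(r/\beta)\bv=\bx-(r\mu/\beta)\bk$.
\end{proof}

\subsection{The Delay Conditions}

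Critical points will be shown to exist when
\begin{equation}\label{cond}
\frac1\alpha+\frac1c\le1,\qquad\tau\le\ell\Big(\alpha-\frac{\alpha+1}{c}\Big).
\end{equation}
For $R\ge0$ define
\begin{equation*}
\sigma_R=\frac{\tau+\gamma\ell+\gamma(\alpha+1)R}{1-\gamma}.
\end{equation*}
Comparing slopes and values at $R=0$ shows that (\ref{cond}) is equivalent to
\begin{equation}\label{cond2}
\sigma_R+R\le\alpha(\ell+\alpha R)\quad\text{for all }R\ge0.
\end{equation}
Call a triple $(\bx,\bp,\sigma)$ \emph{current} if $\sigma=\tau+\gamma\|\bp-\bx\|$, that is, if the observation is just being received.

\begin{lema}[Lowest point]\label{lowest}\rm
Let $\alpha>1$, let (\ref{cond}) hold, and let $(\bx,\bp,\sigma)$ be current.

(a) Every point satisfying (\ref{tie}) has $r\le\alpha d$.

(b) If $\mathscr{Z}=\mathscr{Z}(\bx,\bp,\sigma)$ is nonempty, its closure has a lowest point, and every lowest point is critical.
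\end{lema}
\begin{proof}
Write $\rho=\|\bp-\bx\|$.

(a) Put $R=r-\sigma$. Then $\rho\le r+d=\sigma+\ell+(\alpha+1)R$, so $\sigma=\tau+\gamma\rho$ gives $\sigma\le\sigma_R$. Now (\ref{cond2}) yields $r\le\alpha d$.

(b) By (Z3), $\rho>\ell-\sigma$. As $\tau\le\ell$, this forces $\rho>0$, and then $\sigma-\ell\le\gamma\rho<\rho$. Thus
\begin{equation}\label{trans}
|\ell-\sigma|<\rho.
\end{equation}
Since $\alpha>1$, the set $\mathscr{Z}$ is bounded. Let $\bz$ be a lowest point of its closure. It is a boundary point, so $d=\ell+\alpha(r-\sigma)_+$. If $r<\sigma$, then near $\bz$ the set $\mathscr{Z}$ is the exterior of a ball, and it contains points lower than $\bz$. Hence (\ref{tie}) holds. Either $r=0$ or $d=0$ would then contradict (\ref{trans}).

The set $\mathscr{Z}$ is defined by the two inequalities
\begin{equation*}
\|\by-\bp\|>\ell,\qquad\|\by-\bp\|-\alpha\|\by-\bx\|>\ell-\alpha\sigma,
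\end{equation*}
whose left sides have the nonzero gradients $\bv$ and $\bv-\alpha\bu$ at $\bz$. No downward direction can strictly increase all the active ones.

If $r>\sigma$, only the second is active, so $\bv-\alpha\bu=\mu\bk$ with $\mu>0$. If $r=\sigma$ and $\bz$ is on the line through $\bx$ and $\bp$, then $\bv=-\bu$ by (\ref{trans}). The two gradients point the same way, and the same equation follows. In both cases (a) gives (\ref{crit}) with $\beta=\alpha$.

Finally, let $r=\sigma$ with $\bz$ off that line. The gradients are independent, so $\bk$ is a nonnegative combination of them by Farkas' lemma. Hence $\bv-\beta\bu=\mu\bk$ with $\mu>0$ and $\beta\in[0,\alpha]$. Let $\bw\ne0$ be the vector to $\bz$ from its projection on the line. By symmetry, $\bz-2\bw$ is in the closure of $\mathscr{Z}$, so $h(\bw)\le0$. Therefore
\begin{equation*}
(1/d-\beta/r)\|\bw\|^2=(\bv-\beta\bu)\cdot\bw\le0.
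\end{equation*}
This gives $r\le\beta d$, and in particular $\beta>0$.
\end{proof}

\section{Barrier and Winning Subspaces}\label{sec4}
\subsection{One Pursuer Versus One Evader}

The strategy of a faster pursuer consists of blind runs, followed if necessary by a parallel pursuit of the delayed evader. The latter uses two different clocks for the two players, an idea related to time stretching \cite{Chikrii}.

\begin{lema}[One faster pursuer]\label{fast}\rm
If $\alpha>1$ and (\ref{cond}) holds, the pursuer holds every open half-space $\mathcal{H}$ that contains its delay-free evasion space.
\end{lema}
\begin{proof}
Choose coordinates so that $\mathcal{H}=\{h>0\}$.

\emph{Start.} Let $\bz$ be a lowest point of the closure of the delay-free evasion space, so $h(\bz)\ge0$. Let $\bu$ and $\bv$ be the unit vectors toward $\bz$ from $\bx_E^0$ and $\bx_P^0$. As in the proof of Lemma~\ref{lowest}, $\bv-\alpha\bu$ is a positive multiple of $\bk$.

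Give the evader the fictitious past $\bx_E(s)=\bx_E^0+s\bu$ for $s<0$. The pursuer can compute it from the initial configuration. Every $t\ge0$ now solves (\ref{reception}) for a unique real $s=s(t)$, which is continuous and increasing in $t$. At time $t$ the pursuer knows the current triple $(\bx_E(s(t)),\bx_P(t),t-s(t))$. Denote its set by $\mathscr{Z}_t$.

At $t=0$ the triple has the form $(\bx_E^0-\sigma\bu,\bx_P^0,\sigma)$. The point $\bz$ satisfies (\ref{tie}) for it, with the same $\bu$ and $\bv$. By Lemma~\ref{lowest}(a) it is critical, and Lemma~\ref{blind} with $t=0$ gives $\mathscr{Z}_0\subseteq\mathcal{H}$.

\emph{First stage.} Put $T_0=0$ and suppose that $\mathscr{Z}_{T_j}\subseteq\mathcal{H}$. If this set is empty, capture has occurred by (Z1), and the pursuer stops. Otherwise it selects, by a fixed rule, a lowest point of the closure. This point is critical by Lemma~\ref{lowest} and has nonnegative height. The pursuer performs the run of Lemma~\ref{blind}, which ends at $T_{j+1}=T_j+\theta$. By that lemma and (Z1), an uncaptured evader stays in $\mathcal{H}$ during the run. By (Z2), $\mathscr{Z}_{T_{j+1}}\subseteq\mathcal{H}$.

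If $T_j\to\infty$, we are done. Otherwise $T_j\to T<\infty$, and the current triples converge to the triple $(\bx,\bp,\sigma)$ at time $T$. Each point of $\mathscr{Z}_T$ lies in $\mathscr{Z}_{T_j}$ for large $j$, so $\mathscr{Z}_T\subseteq\mathcal{H}$. Each run ends vertically below the observation on which it was based. Hence $\bp=\bx-\rho\bk$ for some $\rho\ge0$.

\emph{Second stage.} Put $\rho_-=(\ell-\tau)/(1+\gamma)$ and $\rho_+=(\ell+\tau)/(1-\gamma)$. If $\rho\le\rho_-$, capture has occurred by (Z3). For $\rho>\rho_-$, with $\sigma=\tau+\gamma\rho$, define
\begin{equation*}
D(\rho)=\begin{cases}
(\rho^2+\sigma^2-\ell^2)/(2\rho),&\rho\le\rho_+,\\
(\rho+\alpha\sigma-\ell)/(\alpha+1),&\rho\ge\rho_+.
\end{cases}
\end{equation*}
At $\rho_+$ we have $\rho=\ell+\sigma$, and both expressions equal $\sigma$.

The closure of $\mathscr{Z}_T$ contains a point of height $h(\bx)-D(\rho)$. For $\rho\ge\rho_+$, this is the point of the segment $[\bx,\bp]$ that satisfies (\ref{tie}). For $\rho<\rho_+$, it is any common point of the spheres $\|\by-\bx\|=\sigma$ and $\|\by-\bp\|=\ell$, which cross by (\ref{trans}). Therefore
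\begin{equation}\label{inv}
h(\bx)\ge D(\rho).
\end{equation}

Conversely, (\ref{inv}) keeps an uncaptured evader in $\mathcal{H}$ whenever the current triple has $\bp=\bx-\rho\bk$ with $\rho>\rho_-$. Indeed, its position $\by$ satisfies $\|\by-\bx\|\le\sigma$ and $\|\by-\bp\|>\ell$. If $\rho>\rho_+$, then $h(\bx-\by)\le\sigma<D(\rho)$. If $\rho\le\rho_+$, then
\begin{equation*}
h(\bx-\by)=\frac{\rho^2+\|\by-\bx\|^2-\|\by-\bp\|^2}{2\rho}<D(\rho).
\end{equation*}
So it suffices to preserve the vertical alignment and (\ref{inv}).

Let $\lambda=(\alpha+1)/(1+\alpha\gamma)$. We claim that $D'\ge1/\lambda$. Equality holds for $\rho>\rho_+$. On $(\rho_-,\rho_+]$, if this interval is nonempty,
\begin{equation*}
D(\rho)=\frac{1+\gamma^2}{2}\rho+\gamma\tau-\frac{\ell^2-\tau^2}{2\rho}
\end{equation*}
is concave because $\tau\le\ell$. Its slope at $\rho_+$ is $(\ell+\gamma\sigma_0)/(\ell+\sigma_0)$, where $\sigma_0$ is $\sigma_R$ at $R=0$. This is at least $1/\lambda$, since $\sigma_0\le\alpha\ell$ by (\ref{cond2}).

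Write $\be=\dot\bx_E(s)$ and $a=(-h(\be))_+\in[0,1]$. For $s\ge s(T)$, the pursuer uses
\begin{equation*}
\dot\rho(s)=-\lambda a,\qquad\bx_P\big(s+\tau+\gamma\rho(s)\big)=\bx_E(s)-\rho(s)\bk,
\end{equation*}
until $\rho$ reaches $\rho_-$, if it ever does. The time $t=s+\tau+\gamma\rho(s)$ is exactly the reception time of $s$, so only received information is used. The derivative of $h(\bx_E)-D(\rho)$ with respect to $s$ is at least $h(\be)+a\ge0$, so (\ref{inv}) persists.

It remains to check the speed. Put $q=\lambda-1=\alpha(1-\gamma\lambda)$. The first inequality in (\ref{cond}) is equivalent to $\alpha q\ge1$. We have
\begin{equation*}
\alpha\frac{dt}{ds}=\alpha(1-a)+qa\ge q,\qquad\Big\|\frac{d\bx_P}{ds}\Big\|^2\le1-a^2+q^2a^2.
\end{equation*}
The square of $\alpha(1-a)+qa$ exceeds the last expression by
\begin{equation*}
(1-a)\big[(\alpha^2-1)(1-a)+2(\alpha q-1)a\big]\ge0.
\end{equation*}
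Thus the pursuer's speed is at most $\alpha$.
\end{proof}

\begin{lema}[One equal-speed pursuer]\label{slow}\rm
The conclusion of Lemma~\ref{fast} also holds if
\begin{equation}\label{range}
\alpha=1,\qquad\tau+\gamma\big(\|\bx_P^0-\bx_E^0\|+\ell\big)\le\ell.
\end{equation}
\end{lema}
\begin{proof}
Let $B$ be the closed ball of radius $\ell$ about $\bx_P^0$, and let $g(\by,\bz)=\|\bz-\by\|^2-\|\bz-\bx_E^0\|^2$. This function is convex in $\by$ and affine in $\bz$. For each $\bz\notin\mathcal{H}$, we have $\min_{\by\in B}g(\by,\bz)\le0$. Both $B$ and the complement of $\mathcal{H}$ are convex, and $B$ is compact, so $\min_{\by}\sup_{\bz}g=\sup_{\bz}\min_{\by}g\le0$ by the minimax theorem \cite{Sion}. Hence there is $\by^0\in B$ such that every point strictly closer to $\bx_E^0$ than to $\by^0$ lies in $\mathcal{H}$.

Write $\by^0=\bx_E^0+\rho(0)\bn$ with $\|\bn\|=1$ and $\rho(0)>0$. Let a virtual pursuer follow $\by(s)=\bx_E(s)+\rho(s)\bn$, where $\dot\rho=-2(\bn\cdot\dot\bx_E)_+$ until $\rho=0$. Its speed is at most one, and $\bn\cdot\bx_E+\rho/2$ does not increase. So $E$ stays in $\mathcal{H}$ until it meets the virtual pursuer.

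The real pursuer runs to $\by^0$ at full speed, waits until time $\ell$, and then uses $\bx_P(s+\ell)=\by(s)$. This is a strategy because $\tau+\gamma\rho(s)\le\ell$ by (\ref{range}). At all times $\|\bx_P(t)-\by(t)\|\le\ell$, so meeting the virtual pursuer is a capture.
\end{proof}

\subsection{Multiple Pursuers Versus One Evader}

\begin{thom}[Unchanged barrier]\label{main}\rm
Assume (\ref{standing}), let $\goal$ be open and convex, and let every pursuer satisfy (\ref{cond}). Then the pursuers win if and only if $\mathscr{E}\cap\goal=\emptyset$. Consequently $\mathcal{W}_P=\mathcal{W}_P^0$. The same criterion holds at any configuration in which each pursuer satisfies (\ref{cond}) or (\ref{range}).
\end{thom}
\begin{proof}
If $\mathscr{E}$ meets $\goal$, apply Lemma~\ref{reduce}. Otherwise take the sets $\mathcal{H}_i$ of that lemma. When $\alpha_i=1$, condition (\ref{cond}) forces $\gamma_i=0$ and so implies (\ref{range}). Thus each $P_i$ holds $\mathcal{H}_i$ by Lemma~\ref{fast} or Lemma~\ref{slow}. An uncaptured evader stays in $\bigcap_i\mathcal{H}_i$, which misses $\goal$. The delay-free game also satisfies (\ref{cond}), so it obeys the same criterion.
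\end{proof}

The theorem applies to every subteam, so the winning coalitions are those of the delay-free game. It also applies to the open neighborhoods of a nonempty closed convex target $C$. Hence the largest distance from $C$ at which an uncaptured evader can be kept is $\operatorname{dist}(\mathscr{E},C)$, as without delay. The pursuers need no communication after time zero.

For example, let an evader flying at $20$ m/s be tracked by sound at $340$ m/s, so that $c=17$. Without latency, a speed advantage of $6.25\%$ gives (\ref{cond}). With a $20\%$ advantage and a capture radius of $1$ m, any further latency up to $50$ ms is also allowed.

\begin{thom}[Sharpness]\label{sharp}\rm
Let one pursuer with $1\le\alpha<c$ and $0\le\tau\le\ell$ violate (\ref{cond}), and let $\goal=\{h<0\}$. Then some configuration in $\mathcal{W}_P^0$ has a neighborhood disjoint from $\mathcal{W}_P$.
\end{thom}
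\begin{proof}
Choose $R>0$ at which (\ref{cond2}) fails. Put $\sigma=\sigma_R$, $r=\sigma+R$ and $d=\ell+\alpha R$, so that $r>\alpha d$. Take
\begin{equation*}
\bx_E^0=r\bk,\qquad\bx_P^0=-(\ell+\alpha r)\bk.
\end{equation*}
The origin is a critical point of $(\bx_E^0,\bx_P^0,0)$. By Lemma~\ref{blind} and Theorem~\ref{main}, this configuration is in $\mathcal{W}_P^0$.

Fix a strategy in the delayed game. Up to the first reception time $t_0$, the pursuer follows a path $\bp(t)$ independent of the evader. At time $t$ it therefore lies in the closed ball $B_t$ with center $\bp(\min\{t,t_0\})$ and radius $\alpha(t-t_0)_+$. We find a straight run into $\goal$ whose distance from $B_t$ exceeds $\ell$ at all times. Note that for every run this distance is at least $\ell+(\alpha+1)(r-t)$, which exceeds $\ell$ for $t<r$.

Suppose that $\bp$ is not the vertical ascent at full speed on $[0,\min\{t_0,r\}]$. Then the distance from the origin to $B_r$ exceeds $\ell$. So the vertical descent of $E$ works, continued slightly beyond time $r$.

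Suppose instead that $\bp$ is this ascent. Since $\sigma=\tau+\gamma(r+d)$ and $\sigma<r$, we get $t_0=\sigma$ and $\bp(t_0)=-d\bk$. For small horizontal $\by$,
\begin{equation*}
\begin{aligned}
&\|\by+d\bk\|-\alpha\|\by-r\bk\|\\
&\qquad=\ell-\alpha\sigma+\frac{\|\by\|^2}{2}\Big(\frac1d-\frac\alpha r\Big)+O(\|\by\|^4).
\end{aligned}
\end{equation*}
The quadratic coefficient is positive. By continuity, some $\by\in\goal$ has $\|\by-\bp(t_0)\|>\ell+\alpha(T-\sigma)$, where $T=\|\by-\bx_E^0\|$. If the run to $\by$ came within $\ell$ of $B_t$ at some $t\in[\sigma,T]$, then $\|\by-\bp(t_0)\|\le\alpha(t-\sigma)+\ell+T-t$, a contradiction.

Finally, suppose that configurations in $\mathcal{W}_P$ converge to this one. The first reception times of their winning strategies are bounded, as $\alpha\gamma<1$. Along a subsequence, these times and the initial paths, continued as constants, converge to some $t_0$ and $\bp$ by the Arzel\`a-Ascoli theorem. The limit obeys the speed bound and (\ref{reception}) with $s=0$, which is all that was used above. The run that beats it has a positive margin, so its translates beat the nearby strategies. This is a contradiction.
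\end{proof}

\subsection{Equal-Speed Pursuers with Point Capture}

We now turn to the game of \cite{YSZ}. In this subsection $\alpha_i=1$, $\ell_i=\tau_i=0$, $c_i=c$, $\goal=\{h<0\}$ and $H=h(\bx_E^0)>0$. The target plane is $\mathcal{T}=\{h=0\}$. Condition (\ref{cond}) fails for every finite $c$, so the team has to be treated as a whole.

\begin{lema}[Delayed parallel pursuit]\label{parallel}\rm
Let $\bx=\bx_E(s_0)$. Suppose that each pursuer of a subteam $I$ is at $\bx+\rho_i\bn_i$ at time $t_i(s_0)$, where $\rho_i>0$ and $\|\bn_i\|=1$. Put $b_i=(1-\gamma^2)\rho_i/2$. Suppose that weights $w_i\ge0$ satisfy $\sum_Iw_ib_i\le h(\bx)$ and
\begin{equation}\label{cert}
\sum_{i\in I}w_i(\bn_i\cdot\bu-\gamma)_+\ge-h(\bu)
\end{equation}
for all unit vectors $\bu$ with $h(\bu)<0$. Then the subteam can keep an uncaptured evader out of $\goal$ from time $s_0$ on.
\end{lema}
\begin{proof}
Write $\be=\dot\bx_E(s)$ and $\lambda_i=2(\bn_i\cdot\be-\gamma\|\be\|)_+/(1-\gamma^2)$. For $s\ge s_0$ and until $\rho_i(s)=0$, let
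\begin{equation*}
\dot\rho_i(s)=-\lambda_i,\qquad\bx_{P_i}\big(s+\gamma\rho_i(s)\big)=\bx_E(s)+\rho_i(s)\bn_i.
\end{equation*}
The time $s+\gamma\rho_i(s)$ is the reception time of $s$, and its derivative is $1-\gamma\lambda_i\ge(1-\gamma)/(1+\gamma)$. Expanding the square gives $\|\be-\lambda_i\bn_i\|=\|\be\|-\gamma\lambda_i$, so the speed is at most one. If $\rho_i(s)=0$, capture occurs at time $s$. Until then, (\ref{cert}) and homogeneity give
\begin{equation*}
h(\bx)-h(\bx_E(s))\le\sum_{i\in I}w_i\frac{1-\gamma^2}{2}\int_{s_0}^s\lambda_i\le\sum_{i\in I}w_ib_i.
\end{equation*}
Hence $h(\bx_E(s))\ge0$.
\end{proof}

Weights will come from the following estimate. Let $\sum_Iy_i\bn_i=-\bk$ with $y_i\ge0$, and put $Y=\sum_Iy_i$. If $\max_I\bn_i\cdot\bv\ge\kappa\|\bv\|$ and $0\le g<\kappa$, then
\begin{equation}\label{pad}
\sum_{i\in I}\Big(y_i+\frac{gY}{\kappa-g}\Big)(\bn_i\cdot\bv-g\|\bv\|)_+\ge-h(\bv).
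\end{equation}
Indeed, the terms with $y_i$ contribute at least $-h(\bv)-gY\|\bv\|$, and the others at least $gY\|\bv\|$.

From now on write $\bx_{P_i}^0=\bx_E^0+\rho_i\bn_i$ with $\rho_i>0$ and $\|\bn_i\|=1$. The closure of $\mathscr{E}$ is the Voronoi cell
\begin{equation*}
\mathcal{V}=\{\bz\mid\bn_i\cdot(\bz-\bx_E^0)\le\rho_i/2\text{ for all }i\}.
\end{equation*}
A \emph{contact} is either a point of $\mathcal{V}\cap\mathcal{T}$, or a horizontal unit vector $\bnu$ with $\bn_i\cdot\bnu\le0$ for all $i$. The second kind is a point at infinity where $\mathcal{V}$ touches $\mathcal{T}$.

\begin{thom}[Equal-speed pursuers]\label{equal}\rm
In the game of this subsection, suppose that the pursuers do not all start in one vertical hyperplane. If $\mathcal{V}\cap\goal=\emptyset$ and there is at most one contact, then the pursuers win for all $c\ge c_0$, where $c_0<\infty$ depends on the configuration. Otherwise they lose for every finite $c$.
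\end{thom}
\begin{proof}
\emph{Losing configurations.} If $\mathcal{V}$ meets $\goal$, so does $\mathscr{E}$, and Lemma~\ref{reduce} applies. Suppose that there are two contacts. Two points give a segment of contacts, and a point and a direction give a ray. Two directions cannot be opposite, by the assumption on the pursuers, so they give an arc. Thus there are infinitely many contacts of one kind.

Fix a finite $c$ and a strategy. The time $t_i=t_i(0)>0$ and the position $\bp_i=\bx_{P_i}(t_i)$ do not depend on the evader. Pursuer $P_i$ cannot capture before $t_i$, since capture at time $t$ gives $\gamma\|\bx_{P_i}(t)-\bx_E^0\|<t$.

A contact point $\bz$ satisfies
\begin{equation*}
\|\bz-\bx_E^0\|\le\|\bz-\bx_{P_i}^0\|\le t_i+\|\bz-\bp_i\|.
\end{equation*}
Equality throughout requires $\|\bp_i-\bx_{P_i}^0\|=t_i$, with $\bz$ on the ray from $\bx_{P_i}^0$ through $\bp_i$ and on the bisector of $\bx_{P_i}^0$ and $\bx_E^0$. This happens for at most one $\bz$. If there are infinitely many contact points, one of them therefore has $\|\bz-\bx_E^0\|<t_i+\|\bz-\bp_i\|$ for all $i$. So does a nearby point of $\goal$, and the straight run to it is safe.

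A contact direction satisfies $\bnu\cdot(\bp_i-\bx_E^0)\le t_i$, with equality only if $\bp_i-\bx_{P_i}^0=t_i\bnu$. If there are infinitely many, one of them gives strict inequality for all $i$. So does a nearby unit vector $\bu$ with $h(\bu)<0$. When $E$ runs along $\bu$, we have $\bu\cdot(\bx_{P_i}(t)-\bx_E(t))<0$ for all $t\ge t_i$, and $E$ reaches $\goal$.

\emph{Winning configurations.} Let $\mathcal{V}\cap\goal=\emptyset$. If also $\mathcal{V}\cap\mathcal{T}=\emptyset$, then $h$ has a positive minimum on the polyhedron $\mathcal{V}$. Linear programming duality then gives $y_i\ge0$ with
\begin{equation}\label{dual}
\sum_iy_i\bn_i=-\bk,\qquad\sum_iy_i\rho_i/2<H.
\end{equation}
There are three cases.

\emph{Case 1: no contact.} By compactness, there is $\kappa>0$ with $\max_i\bn_i\cdot\bu\ge\kappa$ for all unit $\bu$ with $h(\bu)\le0$. The pursuers wait for their first signals. For small $\gamma$, (\ref{dual}) and (\ref{pad}) with $g=\gamma$ give the hypotheses of Lemma~\ref{parallel} with $s_0=0$.

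\emph{Case 2: one direction $\bnu$.} Let $I=\{i\mid\bn_i\cdot\bnu=0\}$. The weights in (\ref{dual}) vanish outside $I$. By the assumption on the pursuers, $m=-\bn_j\cdot\bnu/2$ is positive for some $j$.

There is $\kappa>0$ with $\max_I\bn_i\cdot\bv\ge\kappa\|\bv\|$ whenever $\bv\perp\bnu$ and $h(\bv)\le0$. Otherwise some such $\bv\ne0$ has $\bn_i\cdot\bv\le0$ for all $i\in I$. It is then horizontal by (\ref{dual}), and $\bnu+\varepsilon\bv$ gives a second contact direction for small $\varepsilon>0$.

Until their first signals, $P_j$ waits and the pursuers in $I$ run along $\bnu$ at full speed. At reception, the data of Lemma~\ref{parallel} for $i\in I$ are
\begin{equation*}
\bn_i'=\sqrt{1-\gamma^2}\,\bn_i+\gamma\bnu,\qquad b_i'=\sqrt{1-\gamma^2}\,\rho_i/2.
\end{equation*}
Fix $\delta\in(0,1)$, and write a downward unit vector as $\bu=\xi\bnu+\bv$ with $\bv\perp\bnu$. If $\xi\ge0$ or $\|\bv\|\ge\delta$, then $1-\xi\le2\|\bv\|/\delta$. With $g=3\gamma/\delta$, this gives
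\begin{equation*}
\bn_i'\cdot\bu-\gamma=\sqrt{1-\gamma^2}\,\bn_i\cdot\bv-\gamma(1-\xi)\ge\bn_i\cdot\bv-g\|\bv\|.
\end{equation*}
So the weights in (\ref{pad}) satisfy (\ref{cert}) for these $\bu$. If $\xi<0$ and $\|\bv\|<\delta$, then $-h(\bu)<\delta$, and $\bn_j\cdot\bu-\gamma\ge m$ when $\delta$ and $\gamma$ are small. The weight $w_j=\delta/m$ covers these $\bu$. The sum to be compared with $H$ in Lemma~\ref{parallel} is at most
\begin{equation*}
\sum_{i\in I}\Big(y_i+\frac{gY}{\kappa-g}\Big)\frac{\rho_i}{2}+\frac{\delta\rho_j}{2m}.
\end{equation*}
By (\ref{dual}), it is less than $H$ if first $\delta$ and then $\gamma$ are small.

\emph{Case 3: one point $\bz$.} Here there is no initial margin. The pursuers race $E$ to $\bz$, and change to parallel pursuit once $E$ has wasted enough time to pay for the delay. A switch between these two kinds of guidance was suggested for the delay-free game in \cite{Garcia}.

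Put $R=\|\bz-\bx_E^0\|$ and $I=\{i\mid\|\bz-\bx_{P_i}^0\|=R\}$. Since $\bz$ is the only point of $\mathcal{V}$ with $h\le0$, there is $\kappa>0$ with $\max_I\bn_i\cdot\bu\ge2\kappa$ for all unit $\bu$ with $h(\bu)\le0$. Choose $\varepsilon\in(0,1/2)$ with $\sqrt{2\varepsilon}<H/R$. Take it so small that, for $i\in I$, every vector within $3\varepsilon+\sqrt{2\varepsilon}$ of $\rho_i\bn_i/R$ is nonzero and has its unit vector within $\kappa$ of $\bn_i$. Let
\begin{equation}\label{small}
\gamma<\min\{\varepsilon,\kappa\},\qquad N\gamma/(\kappa-\gamma)\le\varepsilon/2.
\end{equation}

Put $r(s)=\|\bx_E(s)-\bz\|$, and let $s_0\le R$ be the first time with $R-s=(1-\varepsilon)r(s)$. Each pursuer in $I$ runs straight to $\bz$ at full speed until it receives the signal emitted at $s_0$.

For $s\le s_0$ with $s<R$, we have $(1-\varepsilon)r(s)\le R-s\le r(s)$. Let $\ba(s)=(\bx_E(s)-\bz)/r(s)$. From $\|\bx_E(s)-\bx_E^0\|\le s$ we get
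\begin{equation*}
2Rr(s)\,\ba(s)\cdot\ba(0)\ge R^2+r(s)^2-s^2\ge2R(R-s).
\end{equation*}
Hence $\|\ba(s)-\ba(0)\|\le\sqrt{2\varepsilon}$. Since $h(\ba(0))=H/R$, the evader stays above $\mathcal{T}$ at these times. If $s_0=R$, then $E$ and the pursuers in $I$ are all at $\bz$ at time $R$, which is a capture.

Let $s_0<R$. Write $\bx=\bx_E(s_0)$, $r=r(s_0)$ and $L=R-s_0=(1-\varepsilon)r$. As $\gamma r<L$, the signal reaches $P_i$ before time $R$. Let its position then be $\bx+\rho_i'\bn_i'$ with $\|\bn_i'\|=1$. We have
\begin{equation}\label{race}
\|\bx+\rho_i'\bn_i'-\bz\|=L-\gamma\rho_i',\qquad0<\rho_i'\le r+L.
\end{equation}
Moreover,
\begin{equation*}
\begin{aligned}
\frac{\rho_i'\bn_i'}{r}&=\frac{L-\gamma\rho_i'}{r}\,\frac{\bx_{P_i}^0-\bz}{R}-\ba(s_0),\\
\frac{\rho_i\bn_i}{R}&=\frac{\bx_{P_i}^0-\bz}{R}-\ba(0).
\end{aligned}
\end{equation*}
These vectors differ by at most $\varepsilon+2\gamma+\sqrt{2\varepsilon}$, so $\|\bn_i'-\bn_i\|\le\kappa$. Thus $\max_I\bn_i'\cdot\bu\ge\kappa$ for all unit $\bu$ with $h(\bu)\le0$. By Farkas' lemma, $\sum_Iy_i\bn_i'=-\bk$ for some $y_i\ge0$. By (\ref{pad}), the weights $w_i=y_i+\gamma Y/(\kappa-\gamma)$ satisfy (\ref{cert}) for the vectors $\bn_i'$.

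Squaring (\ref{race}) shows that $b_i'=(1-\gamma^2)\rho_i'/2$ satisfies
\begin{equation*}
\begin{aligned}
b_i'&=\bn_i'\cdot(\bz-\bx)-\gamma L-\frac{r^2-L^2}{2\rho_i'}\\
&\le\bn_i'\cdot(\bz-\bx)-\frac{\varepsilon r}{2}.
\end{aligned}
\end{equation*}
Also $b_i'\le r$. Therefore, by (\ref{small}),
\begin{equation*}
\sum_{i\in I}w_ib_i'\le h(\bx)-\frac{\varepsilon rY}{2}+\frac{N\gamma rY}{\kappa-\gamma}\le h(\bx),
\end{equation*}
and Lemma~\ref{parallel} applies from $s_0$ on.
\end{proof}

Now let $n=N=3$, and let the projections of the pursuers on $\mathcal{T}$ span a triangle $S$. Let $\bo\in\mathcal{T}$ be equidistant from the pursuers, at distance $R_S$. In \cite[Theorem 3]{YSZ}, the barrier is the spherical cap $\|\bx_E^0-\bo\|=R_S$ over $S$, and the pursuer winning subspace is the part of the prism over $S$ above this cap.

\begin{coro}[Three noncollinear-projection pursuers]\rm
The pursuers win for all sufficiently large $c$ if $\bx_E^0$ projects to the interior of $S$ and $\|\bx_E^0-\bo\|\ge R_S$, or if it projects to an open side of $S$ and $\|\bx_E^0-\bo\|>R_S$. In all other cases they lose for every finite $c$.
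\end{coro}
\begin{proof}
If the projection is outside $S$ or at a vertex, there are infinitely many contact directions. There is exactly one on an open side, and none in the interior. In these last two cases, let $\beta_i$ be the barycentric coordinates of the projection. The function $\|\bz-\bx_E^0\|^2-\sum_i\beta_i\|\bz-\bx_{P_i}^0\|^2$ is constant on $\mathcal{T}$, with value $\|\bx_E^0-\bo\|^2-R_S^2$.

If this value is negative, then $\bo\in\mathscr{E}$ and $\mathcal{V}$ meets $\goal$. If it is positive, $\mathcal{V}$ misses $\mathcal{T}$ and hence $\goal$. If it is zero, $\mathscr{E}$ misses $\mathcal{T}$, so $\mathcal{V}$ misses $\goal$. Then $\bo$ is a contact point, and it is the only one when all $\beta_i>0$. Theorem~\ref{equal} gives the claim.
\end{proof}

Thus the only positions that are won without delay but lost at every finite signal speed are the three arcs bounding the cap and the three vertical rays above its corners.

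\section{Conclusion}\label{sec5}

For convex goals, a known initial configuration and latencies at most the capture radii, the inequalities (\ref{cond}) are the exact condition under which delay never changes the winner. In this range, delay-free barriers remain valid without any safety margin. For three equal-speed pursuers with point capture and noncollinear projections, each point on the open faces of the delay-free winning region survives a sufficiently fast signal, and no point on its edges does. We have not determined the barrier at a fixed signal speed when (\ref{cond}) fails, apart from the range (\ref{range}). Latencies larger than the capture radius and nonconvex goals are also left open.

\end{document}
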